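# Buffered QSGD: Optimal Variance under Joint Limits on Communication and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing gradients saves bandwidth in parallel stochastic gradient descent (SGD), but it inflates their variance. With $b$ bits per iteration in dimension $n$, the blowup of QSGD is at least of order $n/b$, and no memoryless encoder avoids this. Error feedback removes the blowup by storing $n$ real numbers at every processor.

We determine what is possible between these extremes. If each processor keeps $M$ private bits between iterations, the optimal blowup is
$$\Theta\Big(1+\frac{n}{b+M/\log(2+M/b)}\Big),$$
and we find its leading constant when $M/b$ is large. One bit of memory per coordinate lowers the blowup from order $n/b$ to about $\frac12\log_2(n/b)$. Removing it altogether takes about $\frac12\log_2(n/b)$ bits per coordinate.

The quantizer is unbiased and needs no shared randomness. For smooth convex objectives, it gives an iteration bound that is optimal up to an absolute constant at all sufficiently high accuracies. For memoryless encoders in high dimension, the smoothness term is optimal as well.

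## 1 Introduction

SGD minimizes a function $f:\mathbb R^n\to\mathbb R$ through updates $x_{t+1}=x_t-\eta_t\tilde g(x_t)$, where $\tilde g$ is an unbiased estimate of $\nabla f$. In its data-parallel form, $K$ processors compute such estimates at the same point and exchange them. When $n$ is large, this exchange can dominate the running time.

Alistarh, Grubic, Li, Tomioka and Vojnovic [1] proposed QSGD, which rounds each gradient at random and encodes the result compactly. Their Theorem 3.2 trades bits against variance. Their Theorem 3.4 deduces that error $\epsilon$ is reached after
$$O\Big(\text{blowup}\cdot\frac{BR^2}{K\epsilon^2}+\frac{LR^2}{\epsilon}\Big)$$
iterations. Here $B$ bounds the second moment of the gradients, $L$ is the smoothness constant, and $R$ is the radius of the domain. With about $\sqrt n\log n$ bits per iteration, the blowup is $\sqrt n$.

An advantage of QSGD noted in [1] is that it keeps no error buffer. Methods with such a buffer avoid the blowup in the leading term [16, 18, 7]. This paper asks how much variance each bit of buffer can remove.

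**Contributions.** We give a quantizer, *Buffered QSGD*, for every bandwidth $b$ and memory size $M$. We prove that its blowup is optimal among all protocols (Theorem 2). At $b=\sqrt n\log n$, with logarithms to base 2, the result reads as follows.

| Private memory in bits | Optimal blowup |
|---|---|
| $0$ | $\Theta(\sqrt n/\log n)$ |
| $n^{3/4}$ | $(\frac18+o(1))\,n^{1/4}\log n$ |
| $n$ | $(\frac14+o(1))\log n$ |
| $\frac14 n\log n$ | $1+o(1)$ |

The scheme is simple. It spends its memory on precise counters for some of the coordinates, rather than on coarse counters for all of them. The main technical result is an inequality showing that nothing does better (Theorem 3). It bounds the Fisher information of any protocol by charging the same $M$ bits at every time scale.

We then strengthen the convergence theorem of [1] in three ways (Theorem 4). The blowup becomes the optimal one for the available memory, the second moment is replaced by the variance, and the smoothness term is accelerated. Theorem 5 gives the corresponding lower bounds.

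**Related Work.** For memoryless encoders, the blowup $n/b$ is known to be optimal [12, 2]; see also [3, 22].

Error feedback was introduced in [16] and analysed in [18]. NEOLITHIC [7] needs $\tilde O(\sigma^2R^2/(K\epsilon^2)+(n/b)\sqrt{LR^2/\epsilon})$ iterations, where $\sigma^2$ is the variance, and it allows different local objectives. Iosub and Levy [9] remove the blowup by a double momentum, using smooth sample losses evaluated at two points. These methods keep $\Omega(n)$ private real numbers. The buffer itself is compressed in [11, 15], without matching lower bounds.

The ingredients of our algorithm are familiar. They are randomized rounding [1], accumulation up to a threshold [19], restriction of a worker to some of the coordinates [21], compression of differences [14], and accelerated stochastic approximation [10].

For lower bounds, treating the state as one more message, as in [17], gives only a blowup of $n/(b+M)$. The closest work to ours is that of Braverman, Garg and Woodruff [4]. They show that computing the majority of a stream of coins needs logarithmic memory, also in direct-sum form. We borrow their idea of summing the information that the state holds about each earlier sample. Yang, Grover and Kar [20] study a related accumulation of distortion in networks, with bounds that are sharp at low distortion. Our inequality allows broadcasts during the stream, and gives the leading constant at every level of statistical efficiency. The use of Fisher information follows [3].

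Lower bounds that multiply a compression factor by $\sqrt{LR^2/\epsilon}$ appear in [7, 8], for prescribed compressors and span-type algorithms. Menart and Nikolov [13] treat information-limited oracles for non-smooth objectives. Our proof for arbitrary encoders uses a Wishart instance and Gaussian conditioning, as in [5].

## 2 Preliminaries

Throughout, $\log$ has base 2 and $\|\cdot\|$ is the Euclidean norm. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-smooth. Let $\mathcal X$ be a closed convex set containing $x_0$, with $\|x-x_0\|\le R$ on $\mathcal X$, and let $\|\nabla f(x_0)\|\le G$. Stochastic gradients at points of $\mathcal X$ are unbiased and satisfy $\mathbb E\|\tilde g(x)-\nabla f(x)\|^2\le\sigma^2$. A second moment bound $B$ allows $\sigma^2=G^2=B$.

**Data-Parallel SGD.** Fix integers $2\le b\le n$ and $M\ge0$.

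**Definition.** A *$(b,M)$-protocol* runs for $T$ iterations. Its *public data* are the past messages and any shared random bits. In each iteration:

1. Each of the $K$ processors draws an independent stochastic gradient at a common point, determined by the public data.
2. From this gradient, its state, the public data and fresh coins, each processor computes a message and a new state.
3. The messages are broadcast, using codes that are prefix-free given the public data.

A state takes at most $2^M$ values, and it is the only private information that survives an iteration. The expected total length of the messages is at most $KTb$ on every instance. The output is a function of the public data.

QSGD is a $(b,0)$-protocol. Note that $b$ is an average over the run. Public data are not charged as memory, since they can be held by a parameter server. Our algorithm keeps a constant number of public vectors, while our lower bounds allow any number.

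**Variance Blowup.** Suppose that a protocol spends all $T$ iterations estimating the gradient at one point. Let $\mathcal E_T$ be the least worst-case mean squared error it can achieve, over distributions with variance at most $\sigma^2>0$ and mean of norm at most $G>0$. The *optimal blowup* is
$$\Gamma^*=\limsup_{T\to\infty}\frac{KT\,\mathcal E_T}{\sigma^2}.$$
Without limits on communication it equals 1. We also write
$$\omega=\frac nb,\qquad S=\frac{\sigma^2R^2}{K\epsilon^2},\qquad \kappa=\frac{LR^2}{\epsilon},\qquad \Gamma=1+\frac{n}{b+M/\log(2+M/b)}.$$

## 3 Buffered Quantized Stochastic Gradient Descent

### 3.1 Stochastic Quantization and Coding with a Buffer

**Buffered Quantization.** Let $\mathrm{rnd}(v)$ round each coordinate of $v$ to a neighbouring integer, independently and without bias. This adds variance at most $1/4$ per coordinate.

A *slot* has integer parameters $k,m,\lambda\ge1$ and a grid width $\Delta>0$. It processes inputs $\xi_1,\dots,\xi_m\in\mathbb R^k$, one per iteration, using a counter $c\in\mathbb Z^k$ that starts at zero.

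1. On input $\xi_t$, set $c\leftarrow c+\mathrm{rnd}(\xi_t/\Delta)$.
2. If $\|c\|>\lambda\sqrt k$, broadcast an integer vector $q$ nearest to $c/\lambda$, and set $c\leftarrow c-\lambda q$.
3. After the last input, also broadcast $q=\mathrm{rnd}(c/\lambda)$.

The output of the slot is $\lambda\Delta$ times the sum of the broadcast vectors.

**Coding.** One bit per iteration says whether step 2 fired. A vector $q$ is sent in signed unary, which takes at most $2k+\|q\|^2$ bits.

**Lemma 1.** *Let the inputs be i.i.d. with mean $\mu$ and variance $s^2$.*

1. *Given the inputs, the output has mean $\sum_t\xi_t$, and each of its coordinates has variance at most $\Delta^2(m+\lambda^2)/4$.*
2. *The stored counter takes at most $(8\lambda)^k$ values. Nothing is stored if $m=1$.*
3. *The expected number of bits sent is at most*
$$m+4k+\frac{8mk}{\lambda^2}+\frac{6ms^2}{\lambda^2\Delta^2}+\frac{12m\|\mu\|^2}{\Delta^2}.$$

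**Sweeps.** To estimate $\nabla f(x)$, fix $k\le n$, an integer $w\ge1$ and a public reference vector $a$. Write out the list $1,\dots,n$ a total of $w$ times, and cut it into $P=\lceil wn/k\rceil$ consecutive pieces of length at most $k$. A short piece is padded with zero coordinates.

Each piece is handled by one slot, whose inputs are the corresponding coordinates of $\tilde g(x)-a$. The slots are shared evenly among the processors. The estimate is $a$ plus $1/(wm)$ times the sum of their outputs. It is unbiased for every $a$.

**Theorem 2 (Optimal blowup).** *The following hold for every $K$, and the upper bounds are attained by sweeps.*

1. *For all $n$, $b$ and $M$, we have $\Gamma^*=\Theta(\Gamma)$.*
2. *As $M/b\to\infty$, uniformly in the other parameters,*
$$\Gamma^*=(1+o(1))\max\Big\{1,\ \frac{n\log(M/b)}{2M}\Big\}.$$
3. *If $M\ge\frac n2\log\big(\omega\log(2\omega)\big)$, then $\Gamma^*-1=\Theta(\omega\,4^{-M/n})$.*

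**Small Buffers.** Memory of order $b$ changes the blowup by at most a constant factor. Beyond that size, the blowup falls almost in inverse proportion to $M$. A fixed number $r$ of bits per coordinate leaves a blowup of $(1+o(1))(\log\omega)/(2r)$ as $\omega\to\infty$. Thus no error buffer of fixed precision recovers the uncompressed rate at all compression ratios.

**Large Buffers.** The blowup reaches $1+o(1)$ at $M=(\frac12+o(1))\,n\log\omega$. Past this threshold, the excess variance decays like $4^{-M/n}$.

All the lower bounds in Theorem 2 come from one inequality.

**Theorem 3.** *Run a $(b,M)$-protocol on independent samples $\theta+Z_{i,t}$, where $Z_{i,t}\sim N(0,I_n)$. Let $\Pi$ consist of its messages and all its coins, and put*
$$d=\frac1{KT}\,\mathbb E\,\Big\|\mathbb E\Big[\sum_{i,t}Z_{i,t}\,\Big|\,\Pi\Big]\Big\|^2 .$$
*Then, for every integer $W\ge1$,*
$$\frac n2\sum_{j=1}^W\log\frac1{1-d/(nj)}\ \le\ M+bW. \tag{1}$$

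Here $KTd$ is the trace of the Fisher information of $\Pi$ about $\theta$. So $d$ measures how many coordinates of each sample effectively reach the other processors.

### 3.2 Convergence Guarantees

Buffered QSGD is an accelerated gradient method in which each gradient is estimated by a sweep. The reference vector of each sweep is the previous estimate.

**Theorem 4 (Smooth convex Buffered QSGD).** *Let $N=\lceil\sqrt{10\kappa}+\log(1+G/(LR))\rceil$. For all $K$, $b$ and $M$, Buffered QSGD is a $(b,M)$-protocol that returns $y\in\mathcal X$ with $\mathbb Ef(y)-\min_{\mathcal X}f\le\epsilon$ after*
$$T=O\Big(\Gamma S+\Big(1+\frac\omega K\Big)N+\sqrt{\omega SN}\Big)$$
*iterations.*

**Theorem 5 (Lower bounds).** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and suppose that a $(b,M)$-protocol has expected error at most $\epsilon$ on all instances with $G=LR$. Then:*

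1. *$T=\Omega(\Gamma S)$.*
2. *$T=\Omega((1+\omega/K)\sqrt\kappa)$, provided that $n$ is large enough in terms of $K$, $\kappa$ and $\omega$. This holds even with exact gradients and unlimited memory.*

**Discussion.** Take $G=LR$, so that $N=\Theta(\sqrt\kappa)$. The last term of Theorem 4 is the geometric mean of $\Gamma S$ and $\omega N/\Gamma$. In high dimension, the optimal number of iterations is therefore
$$\Theta\big(\Gamma S+(1+\omega/K)\sqrt\kappa\big),$$
with no logarithmic gap, in each of these cases:

- $M=O(b)$, which includes the memoryless class of QSGD;
- $K=O(\Gamma)$;
- $S\ge\omega N/\Gamma^2$.

In any dimension, the term $\Gamma S$ dominates when $\sigma>0$ and $\epsilon$ is small enough, and it is then optimal.

With $O(n\log(2\omega))$ private bits, Theorem 4 gives at most $O(S+\omega N)$ iterations. For identically distributed processors, this is the rate of [7] without its logarithmic factors. The bound is smaller still when $K$ and $\omega$ are large and $S\ll\omega N$.

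## 4 Conclusions and Future Work

We have determined the variance cost of gradient compression as a function of both bandwidth and encoder memory. The results are theoretical, and we report no experiments.

Two questions are not settled here. We do not have the exact value of $\Gamma^*$ when $b/n$ and $M/n$ are both fixed. We also do not claim that the term $\sqrt{\omega SN}$ is necessary outside the cases listed above.

## Roadmap of the Appendix

Appendix A proves the upper bounds. Appendix B proves Theorem 3 and its consequences. Appendix C proves part 2 of Theorem 5.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Step 2 preserves the quantity $c+\lambda\sum q$. The only errors are therefore the $m$ roundings at scale $\Delta$ and the final rounding at scale $\lambda\Delta$. These are martingale differences, which proves part 1.

After step 2 we always have $\|c\|\le\lambda\sqrt k$. Unit cubes centred at such integer points are disjoint and lie in a ball of radius $(\lambda+\frac12)\sqrt k$. That ball has volume at most $(\sqrt{2\pi e}\,(\lambda+\frac12))^k\le(8\lambda)^k$. This proves part 2.

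When step 2 fires, $\|q\|\le\|c\|/\lambda+\sqrt k/2\le1.5\|c\|/\lambda$. The message thus has at most $4.25\|c\|^2/\lambda^2$ bits. The new counter has squared norm at most $\lambda^2k/4\le\|c\|^2/4$. So the message length is at most $6/\lambda^2$ times the drop in $\|c\|^2$.

The total drop is at most the sum of the changes in $\|c\|^2$ caused by step 1. Since $\|c\|\le\lambda\sqrt k$ before that step, each change has conditional mean at most
$$\frac{2\langle c,\mu\rangle}{\Delta}+\frac{\|\mu\|^2+s^2}{\Delta^2}+\frac k4\ \le\ \frac{5k}4+\frac{s^2}{\Delta^2}+\frac{2\lambda^2\|\mu\|^2}{\Delta^2}.$$
The flags cost $m$ bits, and step 3 costs at most $4k$ bits in expectation. Summing proves part 3. ∎

### A.2 The Cost of a Sweep

Let $D=\|\nabla f(x)-a\|$. The slots are independent, and every coordinate lies in exactly $w$ of them. A sweep takes $m\lceil P/K\rceil$ iterations, and Lemma 1 gives
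$$\text{variance}\le\frac{\sigma^2+n\Delta^2(1+\lambda^2/m)/4}{wm}, \tag{2}$$
$$\text{expected bits}\le P\Big(m+4k+\frac{8mk}{\lambda^2}\Big)+\frac{6wm\sigma^2}{\lambda^2\Delta^2}+\frac{12wmD^2}{\Delta^2}. \tag{3}$$
Define
$$k_{\max}=\min\Big\{n,\ \max\Big\{b,\ \Big\lfloor\frac{M}{\log(8\sqrt{2+M/b})}\Big\rfloor\Big\}\Big\},$$
so that $n/k_{\max}=\Theta(\Gamma)$.

**Lemma 6.** *Let $b\le k\le k_{\max}$, $\lambda=\lfloor\sqrt{k/b}\rfloor$ and $m=\lambda^2$. Given $v>0$, let $w\ge2\sigma^2/(mv)$ and $\Delta^2=wmv/n$. Then the sweep fits in $M$ bits of memory and has variance at most $v$. It takes at most $m+2wn/(Kb)$ iterations and sends $O(wn+nD^2/v)$ bits in expectation.*

*Proof.* We have $k/(4b)\le m\le k/b$ and $Pk\le2wn$. If $k=b$, then $m=1$ and no memory is used. Otherwise $k\le M$, so $\lambda\le\sqrt{M/b}$ and $k\log(8\lambda)\le M$. The remaining claims follow by substitution, using (2) and (3). ∎

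### A.3 Upper Bounds in Theorem 2

In the first $\lceil\sqrt T\rceil$ iterations, let every processor broadcast $\mathrm{rnd}(\tilde g)$, and let $a$ be the average of these vectors. As $T\to\infty$ with all else fixed, this costs $o(T)$ bits and iterations and gives $\mathbb ED^2=o(1)$. In the sweeps below, the term containing $D$ therefore contributes $o(T)$ bits.

For part 1, apply Lemma 6 with $k=k_{\max}$, $w=\lfloor c_0KbT/n\rfloor$ and $v=2\sigma^2/(wm)$. For a small absolute constant $c_0$, the budgets on bits and iterations are met. Then $KTv/\sigma^2=O(n/(mb))=O(\Gamma)$.

For the other parts we show that, whenever $0<\delta\le1$ and $\delta b\le k\le n$,
$$M\ge\frac k2\log\frac k{\delta b}+6k\quad\Longrightarrow\quad\Gamma^*\le(1+\delta)\frac nk. \tag{4}$$
Take
$$w=Kk,\qquad \Delta^2=\delta\sigma^2/n,\qquad \lambda=\big\lceil\sqrt{30k/(\delta b)}\big\rceil\le8\sqrt{k/(\delta b)}.$$
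The counter then fits in $M$ bits. There are $P=Kn$ slots, so we can take $m=(1-o(1))T/n$. By (3), the number of bits per processor and iteration is at most
$$1+\frac{14k}{\delta\lambda^2}+o(1)\le1+\frac{7b}{15}+o(1),$$
which is below $b$ for large $T$. By (2), the variance is at most $(1+\delta/4+o(1))(n/k)\sigma^2/(KT)$. This proves (4).

For part 2, put $\ell=\log(M/b)$, $\delta=1/\ell$ and $k=\min\{n,\lfloor2M/(\ell+13)\rfloor\}$. Then $k/(\delta b)\le2M/b$, so (4) applies for large $\ell$.

For part 3, put $k=n$ and $\delta=4^6\omega4^{-M/n}$. If $\delta\le1$, then (4) applies. If $\delta>1$, the hypothesis on $M$ forces $\log(2\omega)<4^6$. Part 1 then gives $\Gamma^*=O(1)=O(\delta)$. ∎

### A.4 Proof of Theorem 4

Increase $L$ if necessary so that $10LR^2/\epsilon=N^2$. We still have $G\le2^NLR$. Fix $k\in[b,k_{\max}]$, take $\lambda$ and $m$ as in Lemma 6, and set
$$v_t=\frac{L^2R^2}{Nt^2},\qquad w=1+\Big\lfloor\frac{2\sigma^2}{mv_N}\Big\rfloor\le1+\frac{200KS}{mN}.$$

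**The algorithm.** First run $N$ sweeps at $x_0$, with target variances $4^jL^2R^2$ for $j=N-1,\dots,0$. The first uses $a=0$, and each later one uses the previous estimate. Call the last estimate $\hat g_0$. Each of these sweeps has $\mathbb ED^2/v\le4$.

Then set $y_0=z_0=x_0$. For $t=1,\dots,N$, let $\alpha_t=2/(t+1)$ and compute
$$x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1},\qquad z_t=\mathrm{proj}_{\mathcal X}\Big(z_{t-1}-\frac{t}{8L}\hat g_t\Big),\qquad y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t.$$
Here $\hat g_t$ comes from a sweep at $x_t$ with reference $\hat g_{t-1}$ and target variance $v_t$. The output is $y_N$.

**Convergence.** We follow the analysis of [10], keeping two nonnegative terms that will bound the communication. Let $x^*$ minimize $f$ on $\mathcal X$. Put $A_t=t(t+1)/2$, $e_t=\hat g_t-\nabla f(x_t)$, and
$$\beta_t=f(y_{t-1})-f(x_t)-\langle\nabla f(x_t),y_{t-1}-x_t\rangle\ \ge\ \frac{\|\nabla f(y_{t-1})-\nabla f(x_t)\|^2}{2L}.$$
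Smoothness, convexity and $A_t\alpha_t^2\le2$ give
$$A_tf(y_t)\le A_{t-1}\big(f(y_{t-1})-\beta_t\big)+tf(x^*)+t\langle\nabla f(x_t),z_t-x^*\rangle+L\|z_t-z_{t-1}\|^2.$$
The projection step gives
$$t\langle\hat g_t,z_t-x^*\rangle\le4L\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\|z_t-z_{t-1}\|^2\big).$$
Moreover, $\mathbb E\langle e_t,z_{t-1}-x^*\rangle=0$, and
$$-t\langle e_t,z_t-z_{t-1}\rangle\le \frac{t^2\|e_t\|^2}{8L}+2L\|z_t-z_{t-1}\|^2.$$
Summing over $t$ and using $\mathbb E\|e_t\|^2\le v_t$, we obtain
$$A_N\,\mathbb E[f(y_N)-f(x^*)]+\sum_{t=1}^N\mathbb E\big[A_{t-1}\beta_t+L\|z_t-z_{t-1}\|^2\big]\le5LR^2. \tag{5}$$
In particular, the error is at most $10LR^2/N^2=\epsilon$.

**Communication.** For $t\ge2$ we have $y_{t-1}-x_{t-1}=\frac2t(z_{t-1}-z_{t-2})$ and $t^2\le4A_{t-1}$. Hence
$$t^2\|\nabla f(x_t)-\nabla f(x_{t-1})\|^2\le16LA_{t-1}\beta_t+8L^2\|z_{t-1}-z_{t-2}\|^2.$$
By (5), the expectations of the left side sum to at most $80L^2R^2$. Since $x_1=x_0$ and $v_{t-1}\le4v_t$,
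$$\sum_{t=1}^N\frac{\mathbb E\|\nabla f(x_t)-\hat g_{t-1}\|^2}{v_t}\le N+8N+160N.$$
By Lemma 6, the $2N$ sweeps send $O(Nwn)$ bits in expectation. Add silent iterations, if needed, to bring the average down to $b$. The number of iterations is then
$$T=O\Big(Nm+\frac{Nwn}{Kb}\Big)=O\Big(\frac nk\,S+\frac kb\,N+\frac\omega K\,N\Big).$$
Taking $k$ to be the integer in $[b,k_{\max}]$ closest to $\sqrt{nbS/N}$ proves the theorem. ∎

## B Lower Bounds from Limited Memory

### B.1 Proof of Theorem 3

The left side of (1) is convex and increasing in $d$, and the right side is affine in $b$. It therefore suffices to prove (1) after conditioning, with $b$ replaced by the conditional expected rate, and then to average.

**Reduction to one processor.** Fix all coins. The samples that produce a given sequence of messages form a product set, so the processors' samples are independent given $\Pi$. Let $F^i=\mathbb E[\sum_tZ_{i,t}\mid\Pi]$. For $i\ne i'$,
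$$\mathbb E\langle F^i,F^{i'}\rangle=\mathbb E\Big\langle\sum_tZ_{i,t},\sum_tZ_{i',t}\Big\rangle=0.$$
Hence $d$ is the average over $i$ of $\mathbb E\|F^i\|^2/T$.

Conditioning further on the other processors' samples does not change $F^i$. It also makes their messages functions of the messages of processor $i$. So we may assume that there is a single deterministic processor. Its message $\pi_t$ and state $s_t$ are functions of $(\pi_{<t},s_{t-1},Z_t)$, and $\sum_t\mathbb E|\pi_t|\le Tb$.

**Each sample must remain visible at every lag.** Put
$$F=\mathbb E\Big[\sum_tZ_t\,\Big|\,\pi_{\le T}\Big],\qquad J=\mathbb E\|F\|^2=Td,\qquad F_e=\mathbb E[F\mid Z_{\le e}].$$
Thus $F_0=0$, and $F_e=F$ for $e\ge T$. Let $Y_e=(\pi_{\le e},s_e)$ for $e<T$, and let $Y_e=\pi_{\le T}$ for $e\ge T$. The future of the protocol depends on $Z_{\le e}$ only through $Y_e$, so $F_e$ is a function of $Y_e$.

Fix a lag $j\ge1$, and let $\hat Z_t=\mathbb E[Z_t\mid Z_{<t},Y_{t+j-1}]$. Then
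$$J=\sum_{t=1}^T\mathbb E\langle F,Z_t\rangle=\sum_{t=1}^T\mathbb E\langle F_{t+j-1}-F_{t-1},Z_t\rangle=\sum_{t=1}^T\mathbb E\langle F_{t+j-1}-F_{t-1},\hat Z_t\rangle.$$
The increments of the martingale $(F_e)$ are orthogonal, and each lies in at most $j$ of these windows. Therefore
$$\sum_t\mathbb E\|F_{t+j-1}-F_{t-1}\|^2\le jJ.$$
By Cauchy–Schwarz, $\sum_t\mathbb E\|\hat Z_t\|^2\ge J/j$.

Gaussians maximize entropy for a given mean squared norm, and $\mathbb E\|Z_t-\hat Z_t\|^2=n-\mathbb E\|\hat Z_t\|^2$. This gives
$$I(Z_t;Y_{t+j-1}\mid Z_{<t})\ge-\frac n2\log\Big(1-\frac{\mathbb E\|\hat Z_t\|^2}n\Big).$$
By convexity,
$$\sum_{t=1}^TI(Z_t;Y_{t+j-1}\mid Z_{<t})\ \ge\ \frac{Tn}2\log\frac1{1-d/(nj)}. \tag{6}$$

**All lags share one state.** Sum (6) over $j=1,\dots,W$, and group the terms on the left by $e=t+j-1$. By the chain rule, the group for $e$ is at most $H(Y_e\mid Z_{\le e-W})$.

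The messages up to time $e-W$ are determined by $Z_{\le e-W}$, and the later ones are prefix-free. So the group for $e$ is at most
$$M\cdot\mathbf 1[e<T]+\sum_{e-W<t\le e}\mathbb E|\pi_t|,$$
where messages outside $1,\dots,T$ are empty. Summing over $e\ge1$ gives at most $TM+WTb$. Dividing by $T$ proves (1). ∎

### B.2 Lower Bounds in Theorem 2

Let $\bar d<n$ be the largest number satisfying (1) for all $W$.

We use the van Trees inequality [6] in the following form. Give the coordinates of $\theta$ independent densities proportional to $\cos^2(\pi\sqrt n\,\theta_j/(2\rho))$ on $[-\rho/\sqrt n,\rho/\sqrt n]$, so that $\|\theta\|\le\rho$. If an observation has Fisher information matrix $\mathcal I(\theta)$, then every estimator based on it satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{n^2}{\mathbb E\,\mathrm{tr}\,\mathcal I(\theta)+\pi^2n^2/\rho^2}.$$

Let the samples have law $N(\theta,\tau^2I/n)$. The score of $\Pi$ is the conditional expectation of the score of the samples. Theorem 3 therefore gives $\mathrm{tr}\,\mathcal I(\theta)\le nKT\bar d/\tau^2$, and so
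$$\mathbb E\|\hat\theta-\theta\|^2\ge\Big(\frac{KT\bar d}{n\tau^2}+\frac{\pi^2}{\rho^2}\Big)^{-1}. \tag{7}$$
Taking $\tau=\sigma$ and $\rho=G$, and letting $T\to\infty$, shows that $\Gamma^*\ge n/\bar d$.

Since $-\ln(1-u)\ge u$ and $\sum_{j\le W}1/j\ge\ln(W+1)$, inequality (1) implies
$$\bar d\le\frac{2(M+bW)}{\log(W+1)}.$$

For part 1, take $W=1+\lceil M/b\rceil$. Then $\bar d\le4(b+M/\log(2+M/b))$. Together with $\bar d\le n$, this gives $n/\bar d\ge\Gamma/5$.

For part 2, take $W=\lceil M/(b\ell)\rceil$, where $\ell=\log(M/b)$. Then $\bar d\le(2+o(1))M/\ell$.

For part 3, put $\eta=\bar d/n$ and $W=\lceil\omega\rceil$. Keep the term $j=1$ of (1) intact, and use $\sum_{j=2}^W1/j\ge\ln(\omega/2)$ for the others. This gives
$$\frac n2\Big(\log\frac1{1-\eta}+\eta\log\frac\omega2\Big)\le M+2n,\qquad\text{so}\qquad 1-\eta\ge\frac{\omega^\eta\,4^{-M/n}}{32}.$$
If $1-\eta\le1/\log(2\omega)$, then $\omega^\eta\ge\omega/2$. Otherwise $1-\eta>1/\log(2\omega)\ge\omega4^{-M/n}$, by the hypothesis on $M$. In both cases, $\Gamma^*-1\ge1-\eta\ge\omega4^{-M/n}/64$. ∎

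### B.3 Proof of Theorem 5, Part 1

Let $\mathcal X$ be the ball of radius $R$ around $x_0=0$. Let $f(x)=\frac\nu2\|x-\theta\|^2$, where $\nu=40\epsilon/R^2\le L$ and $\|\theta\|\le R$. The stochastic gradient is $\nu(x-X)$, with $X\sim N(\theta,\sigma^2I/(n\nu^2))$.

The query point is public, so the protocol is a $(b,M)$-protocol on the samples $X$. Its output satisfies $\mathbb E\|\hat\theta-\theta\|^2\le R^2/20$. Applying (7) with $\tau=\sigma/\nu$ and $\rho=R$ gives
$$T\ge \frac{n}{\bar d}\cdot\frac S{160}\ge\frac{\Gamma S}{800}.\qquad ∎$$

## C The Smoothness Term: Proof of Theorem 5, Part 2

Fix $K$, $\kappa$ and $\omega$, and let $n\to\infty$. We may assume $1\le T\le(1+\omega)\sqrt\kappa$, so $T$ stays bounded. Below, $o(1)$ denotes convergence to zero in probability, uniformly over protocols.

Let $H$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries, let $A=H^\top H$, and let $h$ be a fixed unit vector. On the ball of radius $R$ around $x_0=0$, consider
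$$f(x)=\frac L5\Big(\frac12\|Hx\|^2-\gamma\langle h,x\rangle\Big),\qquad r=\Big\lfloor\frac{\sqrt\kappa}{80}\Big\rfloor,\qquad\gamma=\frac R{8r^{3/2}},$$
with exact gradients.

Since $\|A\|\to4$, this is a valid instance with probability $1-o(1)$. By Markov's inequality, we can fix the coins and stop the protocol after $C=8KTb$ bits so that its error is at most $8\epsilon$ with probability at least $3/4-o(1)$.

**Lemma 7.** *With probability $1-o(1)$, every feasible $x$ with error at most $8\epsilon$ satisfies $\|Hx\|<16\|x\|/r$.*

*Proof.* Let $u_0=h$, $u_1=(A-I)h$ and $u_{j+1}=(A-2I)u_j-u_{j-1}$. This recurrence generates the orthonormal polynomials of the Marchenko–Pastur law with ratio 1. By the Marchenko–Pastur theorem and rotation invariance, $\langle h,p(A)h\rangle$ converges in probability to the integral of $p$ under that law, for every polynomial $p$. So $u_0,\dots,u_{3r}$ are orthonormal up to $o(1)$.

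The vectors $z_j=\sum_{i<j}(-1)^i(j-i)u_i$ satisfy $Az_j=h-(-1)^ju_j$. Up to $o(1)$, it follows that $\langle h,z_j\rangle=\|Hz_j\|^2=j$ and $\|z_j\|^2\le j^3$. Hence $\gamma z_{3r}$ is feasible, and
$$\frac5L\min f\le-\frac{3R^2}{128r^2}+o(1).$$

For any feasible $x$, some $j\in\{1,\dots,r\}$ has $|\langle x,u_j\rangle|\le\|x\|/\sqrt r+o(1)$. Write $s=\|Hx\|$. The identity for $Az_j$ gives $\langle h,x\rangle\le s\sqrt r+\|x\|/\sqrt r+o(1)$. Therefore
$$\frac5Lf(x)\ge\frac{s^2}2-\frac{Rs}{8r}-\frac{R\|x\|}{8r^2}-o(1).$$
If $\|x\|\le R/16$ or $s\ge R/r$, the right side is at least $-2R^2/(128r^2)-o(1)$. The error of $x$ is then at least $LR^2/(640r^2)-o(1)\ge10\epsilon-o(1)$. So a point with error at most $8\epsilon$ has $\|x\|>R/16$ and $s<R/r$. ∎

**Lemma 8.** *Let $j=\min\{T+1,\lceil22C/n\rceil\}$. With probability $1-o(1)$, the output $x$ satisfies $\|Hx\|\ge\|x\|/(3j)$.*

*Proof.* Orthonormalize the $T$ query points and then the output, inserting a new direction by a fixed rule whenever one is missing. This gives a frame $Q=(q_1,\dots,q_{T+1})$ determined by the messages.Reveal $H$ in stages. At stage $t$, first reveal $Hq_t$, and write its component orthogonal to $p_1,\dots,p_{t-1}$ as $a_tp_t$, with $\|p_t\|=1$ and $a_t\ge0$. Then reveal $H^\top p_t$. These data determine $Aq_1,\dots,Aq_t$, and hence all gradients seen so far.

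The block of $H$ between the orthogonal complements of the $q$'s and the $p$'s remains independent Gaussian. Consequently $a_t=1+o(1)$ and
$$H^\top p_t=a_tq_t+y_t.$$
Here $y_t$ is the projection of a fresh vector $g_t\sim N(0,I/n)$ onto the orthogonal complement of $q_1,\dots,q_t$.

Let $V_{ts}=\langle q_t,y_s\rangle$. This matrix is strictly lower triangular. For $x=Qc$, the vector $Hx$ lies in the span of the $p_t$, so
$$\|Hx\|=\|(I+V^\top)c\|+o(1)\|c\|. \tag{8}$$
We have $\|y_t-g_t\|=o(1)$, and the $g_t$ are orthonormal up to $o(1)$. Thus $\|V\|\le1+o(1)$.

Next, $n\|V\|_F^2\le n\sum_s\|Q^\top g_s\|^2$. For any fixed frame, the right side is a chi-squared variable with $(T+1)^2$ degrees of freedom. It exceeds $2C$ with probability $e^{-(1-o(1))C}$. There are at most $2^{C+1}$ possible frames, so $\|V\|_F^2\le2C/n$ with probability $1-o(1)$.

We now use the classical estimate for powers of a Volterra operator. Let $\rho_t$ be the squared norm of row $t$ of $V$. By Cauchy–Schwarz, $(V^jv)_t^2\le\rho_t\sum_{s<t}(V^{j-1}v)_s^2$. Iterating,
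$$\|V^j\|^2\le\sum_{t_1<\dots<t_j}\rho_{t_1}\cdots\rho_{t_j}\le\frac{\|V\|_F^{2j}}{j!}\le\Big(\frac{e\|V\|_F^2}j\Big)^j.$$
For $j\ge22C/n$ this is at most $1/4$, while for $j=T+1$ we have $V^j=0$. In both cases $\|V^j\|\le1/2$. The identity
$$c-(-V^\top)^jc=\sum_{i<j}(-V^\top)^i(I+V^\top)c$$
now gives $\|c\|/2\le(1+o(1))\,j\,\|(I+V^\top)c\|$. Together with (8), this proves the lemma. ∎

For large $n$, with positive probability the protocol succeeds and the conclusions of both lemmas hold. Hence $j>r/48$, which means that
$$T+1>\frac r{48}\qquad\text{and}\qquad\frac{176KT}\omega+1>\frac r{48}.$$
For $\kappa\ge\kappa_0$, these inequalities give $T=\Omega((1+\omega/K)\sqrt\kappa)$. ∎
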